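# A Short Proof of the Truncation Formula for $L^p$ Spectral Estimation with Lattice Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limber and Goodrich showed that, for $1<p<\infty$, the function of least $L^p$ norm with finitely many prescribed moments and measurable upper and lower bounds is given by a truncation formula, provided some feasible function lies strictly between the bounds almost everywhere. We give a short, self-contained proof that uses no separation theorem, weak compactness, or subdifferential calculus. The Lagrange multipliers for the bounds are obtained explicitly. We also prove their general multiplier theorems for convex objectives that are continuous at a feasible point, and show that their weaker continuity hypothesis is insufficient.

**Key Words.** Spectral estimation, moment problems, lattice bounds, Lagrange multipliers, quasi-relative interiors.

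## 1. Introduction

Let $(K,\nu)$ be a finite measure space, let $1<p<\infty$, and let $q$ be the conjugate exponent. Given $\phi_1,\dots,\phi_n\in L^q(K)$, put $(Ax)_i=\int x\phi_i\,d\nu$. For $b\in\mathbb R^n$ and extended-valued measurable functions $\alpha,\beta$, we study the estimation problem

$$\inf\{(1/p)\|x\|_p^p:\ x\in L^p(K),\ Ax=b,\ \alpha\le x\le\beta\text{ a.e.}\}.\tag{1}$$

The set defined by the bounds typically has no interior, so Slater's condition is unavailable. Limber and Goodrich (Ref. 1, Theorem 6.1) assume instead that some feasible $\hat x$ satisfies $\alpha<\hat x<\beta$ a.e. They conclude that the solution is the unique feasible function of the form

$$\alpha\vee\big(\operatorname{sign}(a)|a|^{q-1}\big)\wedge\beta,\qquad a=\sum\lambda_i\phi_i.\tag{2}$$

Our main purpose is to prove this theorem, with no added hypothesis, from one pointwise inequality.

The proof in Ref. 1 rests on the Borwein–Lewis theory (Ref. 2), which places $b$ in the relative interior of the set of attainable moments and then gives Fenchel duality. It also needs the existence of a minimizer, the chain and sum rules for subgradients, and the computation of a normal cone. Lindstrom (Ref. 3) shortens the first step for constant bounds, under a linear independence assumption. He still uses Fenchel duality and the formula for the conjugate of an integral functional. Even when pared down, this route needs weak compactness to find the solution, a relative interior argument, and a separation theorem to find $\lambda$. For other objectives with pointwise bounds, see Refs. 4–5.

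The proof below omits all three steps. We construct $a$ first, by minimizing the dual function. The idea of finding the coefficients from a finite-dimensional extremal problem is old. It is used by Micchelli, Smith, Swetits, and Ward (Ref. 6) for nonnegative functions, and by Micchelli and Utreras (Ref. 7) in Hilbert space; see also Ref. 8. The simplification lies in its execution. Evaluating the Lagrangian at one explicit function turns $\alpha<\hat x<\beta$ into a coercivity estimate, so no condition on the set of attainable moments has to be verified. A second evaluation, in the manner of Danskin's envelope argument (Ref. 9), gives the moment equations without a differentiability theorem. Beyond elementary calculus and Hölder's inequality, we need only monotone convergence and compactness in finite dimensions.

The paper has two independent parts. Sections 2 and 3 treat the general multiplier theorems of Ref. 1, one of whose hypotheses must be corrected. Section 4 proves the main theorem and can be read on its own.

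## 2. Constraint Qualifications

Let $X$ be a real normed space, $C\subseteq X$ a convex set, $f:X\to(-\infty,+\infty]$ a convex function, and $A:X\to\mathbb R^n$ a continuous linear map. Consider

$$\text{(P)}\qquad\mu=\inf\{f(x):Ax=b,\ x\in C\}.$$

A point $x\in C$ is *feasible* if $Ax=b$. Following Ref. 2, a point $x\in C$ belongs to the *quasi-relative interior* $\operatorname{qri}(C)$ if $\overline{\operatorname{cone}}(C-x)$ is a subspace. We use two conditions:

(BLCQ) some feasible point $\hat x$ lies in $\operatorname{qri}(C)$;

(FC) $f$ is finite and continuous at some feasible point $x_1$.

Under (BLCQ), condition (FC) is automatic for every continuous real-valued $f$, including the objective in (1). Lemma 5.1 and Theorems 5.1–5.2 of Ref. 1 ask only for continuity at some point of $C$. The following example shows that this is not enough.

**Example 2.1.** In $\mathbb R^2$, let $C$ be $[0,\infty)^2$ or $[0,1]^2$, and let $A(u,v)=u-v$ and $b=0$. Put $f(u,v)=-\sqrt{u-2v}$ for $u\ge2v$, and $f=+\infty$ elsewhere. Then $f$ is convex and is continuous at $(3/4,1/4)\in C$, while $(1/2,1/2)$ is a feasible interior point of $C$. The origin is the only feasible point at which $f$ is finite, so it solves (P) and $\mu=0$.

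A multiplier satisfying complementary slackness would add to $f$ an affine function vanishing at the origin, and the sum would be nonnegative on $\{Ax=0\}$. But at $(-s,-s)$ the sum is $-\sqrt s+O(s)$, which is negative for small $s>0$.

## 3. Lagrange Multipliers

With (FC), the classical separation argument (cf. Ref. 10) applies directly. We claim no novelty for the method of this section. Write

$$N_C(x_0)=\{x^*\in X^*:\langle c-x_0,x^*\rangle\le0\text{ for all }c\in C\}.$$

**Lemma 3.1.** Assume (BLCQ) and (FC), and let $x_0$ solve (P). Then there is an $x^*\in N_C(x_0)$ such that

$$f(x)+\langle x-x_0,x^*\rangle\ge\mu\qquad\text{whenever }Ax=b.\tag{3}$$

**Proof.** By (FC), $\mu=f(x_0)$ is finite. The nonempty convex set

$$B=\{(Ax-b,r):x\in C,\ r>f(x)-\mu\}\subseteq\mathbb R^n\times\mathbb R$$

misses the origin. By proper separation in $\mathbb R^{n+1}$, some linear functional $(\lambda,\tau)$ is nonnegative and not identically zero on $B$. Letting $r\to\infty$ shows that $\tau\ge0$.

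Suppose that $\tau=0$. For $c\in C$ and small $\epsilon>0$, $f$ is finite at $x_1+\epsilon(c-x_1)\in C$. Hence $\langle Ac-b,\lambda\rangle\ge0$. Thus $A^*\lambda$ is nonnegative on $C-\hat x$, and so on the subspace $\overline{\operatorname{cone}}(C-\hat x)$, where it must vanish. Then $(\lambda,\tau)$ vanishes on $B$, a contradiction.

We may therefore take $\tau=1$. The function $g(x)=f(x)+\langle Ax-b,\lambda\rangle-\mu$ is then nonnegative on $C$. Since $g$ is continuous at $x_1$, its epigraph has nonempty interior, and this interior misses $C\times\{0\}$. Separation gives $(x^*,\rho)\ne0$ with

$$\langle x-c,x^*\rangle+\rho r\ge0,\qquad c\in C,\ r\ge g(x).$$

Again $\rho\ge0$. If $\rho=0$, taking $c=x_1$ and $x$ near $x_1$ gives $x^*=0$, which is impossible. So we may take $\rho=1$. Since $g(x_0)=0$, the choice $x=x_0$ gives $x^*\in N_C(x_0)$. The choice $c=x_0$ gives (3). □

**Theorem 3.1.** Assume (BLCQ) and (FC), and let $x_0$ solve (P).

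(a) If $C$ is a convex cone, there is a $z^*\in X^*$, nonnegative on $C$, such that $\langle x_0,z^*\rangle=0$ and

$$\mu=\min\{f(x)-\langle x,z^*\rangle:Ax=b\}.$$

(b) If $X$ is a Banach lattice and $C=[\alpha,\beta]$ with $\alpha,\beta\in X$, there are $y^*,z^*\ge0$ in $X^*$ such that $\langle\alpha-x_0,y^*\rangle=\langle x_0-\beta,z^*\rangle=0$ and

$$\mu=\min\{f(x)+\langle\alpha-x,y^*\rangle+\langle x-\beta,z^*\rangle:Ax=b\}.$$

**Proof.** Take $x^*$ from Lemma 3.1. In case (a), testing $x^*\in N_C(x_0)$ with $x_0/2$ and $2x_0$ gives $\langle x_0,x^*\rangle=0$. Put $z^*=-x^*$.

In case (b), recall that the positive part of a functional satisfies $\langle e,x^*_+\rangle=\sup_{0\le y\le e}\langle y,x^*\rangle$ for $e\ge0$ (Ref. 11). Therefore,

$$\langle x_0,x^*\rangle=\sup_{c\in C}\langle c,x^*\rangle=\langle\alpha,x^*\rangle+\langle\beta-\alpha,x^*_+\rangle,$$

which rearranges to

$$\langle x-x_0,x^*\rangle=\langle\alpha-x,x^*_-\rangle+\langle x-\beta,x^*_+\rangle.$$

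At $x=x_0$, the two terms on the right are nonpositive and have sum zero, so both vanish. Put $y^*=x^*_-$ and $z^*=x^*_+$. □

## 4. Minimum Norm Problems with Bounds

We return to problem (1). Pointwise relations are understood almost everywhere, and integrals are over $K$ with respect to $\nu$. Put

$$f(x)=(1/p)\|x\|_p^p,\qquad C=\{x\in L^p:\alpha\le x\le\beta\},\qquad V=\operatorname{span}\{\phi_1,\dots,\phi_n\}\subseteq L^q.$$

For $a\in V$, let $Ta$ denote the function (2). Given $\hat x\in C$ with $A\hat x=b$, define

$$L(a,x)=\int a(x-\hat x)-f(x),\qquad a\in V,\ x\in C.$$

**Lemma 4.1.** For each $a\in V$, we have $Ta\in C$ and

$$L(a,x)\le L(a,Ta),\qquad x\in C,\tag{4}$$

with equality only for $x=Ta$.

**Proof.** For real $r$, the function $s\mapsto rs-|s|^p/p$ increases strictly up to $s=\operatorname{sign}(r)|r|^{q-1}$ and decreases strictly thereafter. With $r=a(t)$, its only maximizer between $\alpha(t)$ and $\beta(t)$ is therefore $(Ta)(t)$. This value lies between $\hat x(t)$ and the unconstrained maximizer, so $|Ta|\le|\hat x|+|a|^{q-1}\in L^p$. Now integrate. □

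**Theorem 4.1.** Suppose that some $\hat x\in L^p$ satisfies $A\hat x=b$ and $\alpha<\hat x<\beta$ a.e. Then $Ta$ is feasible for some $a\in V$, and every feasible function of this form is the unique solution of (1).

**Proof.** Put $D(a)=L(a,Ta)$ and $w=\min\{1,\hat x-\alpha,\beta-\hat x\}>0$. Applying (4) to $x=\hat x+w\operatorname{sign}(a)\in C$ gives

$$D(a)\ge\int w|a|-f(|\hat x|+w).\tag{5}$$

The integral is a norm on the finite-dimensional space $V$. By (4), $D$ is a maximum of affine functions, so it is lower semicontinuous. Hence $D$ attains its minimum at some $a\in V$.

Let $h\in V$ and $s>0$, and put $x_s=T(a+sh)$. By minimality and (4),

$$D(a)\le D(a+sh)=L(a,x_s)+s\int h(x_s-\hat x)\le D(a)+s\int h(x_s-\hat x).\tag{6}$$

Thus $\int h(x_s-\hat x)\ge0$. At each point of $K$, the expression (2) is a continuous nondecreasing function of the value of $a$. So the integrable functions $hx_s$ decrease to $h\,Ta$ as $s\downarrow0$, and monotone convergence gives $\int h(Ta-\hat x)\ge0$. Taking $h=\pm\phi_i$ yields $A(Ta)=A\hat x=b$.

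Finally, $L(a,x)=-f(x)$ for every $a\in V$ and every feasible $x$. Whenever $Ta$ is feasible, Lemma 4.1 therefore says that $f(x)>f(Ta)$ for all other feasible $x$. □

This is Theorem 6.1 of Ref. 1. The statement printed there says $a^*\in L^p(K)$; the intended condition, given at the end of its proof, is $a^*=\sum\lambda_i\phi_i$.

The multipliers for the bounds can now be read off, even when the bounds are not in $L^p$.

**Corollary 4.1.** Under the hypothesis of Theorem 4.1, let $x_0=Ta$ be the solution, and put

$$z=\operatorname{sign}(x_0)|x_0|^{p-1}-a\in L^q.$$

Then $x_0=\alpha$ where $z>0$, and $x_0=\beta$ where $z<0$. With the convention $0\cdot(\pm\infty)=0$,

$$f(x_0)=\min\Big\{f(x)+\int(\alpha-x)z_++\int(x-\beta)z_-:\ x\in L^p,\ Ax=b\Big\}.$$

**Proof.** Where $z>0$, we have $x_0>\operatorname{sign}(a)|a|^{q-1}$, so (2) forces $x_0=\alpha$. The case $z<0$ is symmetric. The two integrals thus add up to $-\int(x-x_0)z$. For $Ax=b$, the tangent line inequality for $|s|^p/p$ gives

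$$f(x)-f(x_0)\ge\int(x-x_0)(a+z)=\int(x-x_0)z,$$

with equality at $x=x_0$. □

We close with some particular cases and remarks.

**Positive Spectral Estimation.** If $\alpha=0$, $\beta=+\infty$, and some feasible function is positive a.e., the solution is $(\sum\lambda_i\phi_i)_+^{q-1}$. The $\phi_i$ may be linearly dependent.

**Infinite Measures.** Finiteness of $\nu$ was used only to ensure that $w\in L^p$. On an arbitrary measure space, replace the constant $1$ in the definition of $w$ by $(\sum|\phi_i|)^{q-1}$. Then $w\in L^p$, and $w>0$ wherever some $\phi_i$ is nonzero. Hence $\int w|a|$ is still a norm on $V$, and the proof is unchanged.

**Failure of Strict Feasibility.** The hypothesis on $\hat x$ cannot simply be dropped. Take $K=[0,1]$ with Lebesgue measure, $\alpha=0$, $\beta=1$, $\phi_1(t)=t$, and $b=1/2$. The only feasible function is the constant $1$, whereas every function of the form (2) tends to $0$ as $t\downarrow0$.
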